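# An all-or-nothing law for subjective induction on sets of processes closed under recoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts a deterministic binary sequence, using the first unrefuted theory in a subjective order. Can her subjective judgment be only slightly informative? Suppose the set of possible processes is closed under computable recodings. Suppose also that, on each process, her surplus of correct over incorrect predictions infinitely often exceeds the bound in the law of the iterated logarithm by some fixed factor greater than one. Then her prediction rule, together with finitely many of the processes, computes an order that earns payoff 1 on every process under a single suitable Banach limit. If her accuracy eventually stays above one half by a margin common to all processes, payoff 1 is attainable under every Banach limit. Already for the computable processes, the factor in the first result cannot be lowered to one, and the margin in the second cannot be replaced by a computable vanishing margin.

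## 1. Introduction

### 1.1 Subjective orders

Gilboa and Samuelson (2012), henceforth GS, study an agent who ranks theories before seeing any data and predicts with the highest-ranked theory not yet refuted. If the possible processes are deterministic and countable, any enumeration of them earns the maximal long-run payoff of 1 (their Proposition 2). Yet every computable agent earns at most 1/2 on some computable process (their Proposition 10). The two arguments go back to Gold (1967) and Putnam (1963).

A ranking that learns all computable processes therefore contains information that computation alone cannot supply. This paper asks whether that information comes in degrees.

### 1.2 A slight edge

Consider a forecaster whose intuition lets her predict 51 percent of the outcomes of every possible process. She may ask herself what she would predict after any imagined history, and use the answers to form a new ranking. How far can such reflection take her? What if her edge vanishes over time and appears only occasionally?

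The usual way to improve a weak predictor is boosting (Schapire 1990), which feeds it data selected according to its own mistakes. That method is unavailable here. If the forecaster's intuition is not computable, data selected in this way need not form a possible process, and she need have no edge on them.

### 1.3 Results

We consider deterministic processes and assume that every computable recoding of possible processes is possible. There are three findings.

- An agent who beats the law of the iterated logarithm on every process can derive a subjective order with payoff 1 on all of them, under some Banach limit (Proposition 1).
- The threshold is exact. On the computable processes, there is an order that meets the bound and from which nothing that always beats it can be derived (Proposition 2).
- A persistent edge, bounded away from zero across processes, yields payoff 1 under every Banach limit (Proposition 3). On the computable processes, no computable vanishing edge suffices (Proposition 4).

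The closest earlier results are three dichotomies. Monin (2018) considers guesses that ignore the observations. He shows that if an oracle computes guesses that agree with every computable sequence with upper density at least some constant above 1/2, then that constant can be pushed arbitrarily close to 1 (see also Monin and Nies 2021). Fortnow et al. (2011) use randomness extractors to prove zero–one laws for the strong dimension of complexity classes, and Proposition 3 adapts their idea. Wang (2026) proves that every Turing ideal has Hausdorff dimension 0 or 1.

A dimension below 1 corresponds to a constant edge in prediction (see Fortnow and Lutz 2005). All three results thus start from a surplus of order $n$ in $n$ periods. Proposition 1 starts from a surplus of order $\sqrt{n\ln\ln n}$, with the best constant. Section 5.1 gives the corresponding strengthening of Wang's dichotomy for Turing ideals. Proofs are in the Appendix.

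## 2. The model

### 2.1 Processes

We suppress the input variables of GS and identify a deterministic process with its outcomes $y=(y_0,y_1,\dots)\in\{0,1\}^{\mathbb N}$. The first $n$ outcomes are written $y|n$. The symbol $\log$ denotes the binary logarithm.

A *recoding* turns finitely many sequences into one. It is carried out by a Turing machine that produces every output digit in finite time, whatever the input sequences.

**Assumption 1.** The set $D$ of possible processes is nonempty and closed under recodings.

The smallest such set is the set $D^H$ of computable sequences, which is the setting of Proposition 10 in GS. Every Turing ideal (a nonempty set containing each sequence computable from finitely many of its members) also qualifies. We do not require $D$ to be countable.

### 2.2 Predictions

A *rule* $f$ assigns to each history $h$ a rational probability $f(h)$ of predicting 1. It need not be computable.

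A *subjective order* is an enumeration, without repetition, of the sequences that are eventually zero. Its rule predicts according to the first sequence consistent with the history. This is the subjective relation of GS for a strict discriminating order, with the agent's theories forming a subset of $D$ as in their Section 5.1.

### 2.3 Payoffs

The *surplus* of $f$ on $y$ is the expected number of correct predictions minus the expected number of errors:
$$S_n(f,y)=\sum_{i<n}(2f(y|i)-1)(2y_i-1).$$
The average payoff is $1/2+S_n/(2n)$. Following GS, the long-run *payoff* is a Banach limit of these averages.

For a free ultrafilter $\mathcal U$ on $\mathbb N$, the formula
$$\Lambda_{\mathcal U}(a)=\lim_{n\to\mathcal U}\ \frac1{\lfloor\sqrt n\rfloor}\sum_{i<\lfloor\sqrt n\rfloor}a_{n+i}\tag{1}$$
defines a Banach limit. Successive average payoffs differ by at most $1/n$, so the payoff under $\Lambda_{\mathcal U}$ is their limit along $\mathcal U$. In particular, the payoff is 1 under every Banach limit exactly when the average payoffs converge to 1.

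To measure smaller edges, define the *score*
$$R(f,y)=\limsup_{n\to\infty}\frac{S_n(f,y)}{\sqrt{2n\ln\ln n}}.$$
Guesses read from a table of fair coin tosses almost surely score 1 on a given process. A payoff above 1/2, under any Banach limit, implies an infinite score.

### 2.4 Reflection

An object is *derived* from $f$ if it can be computed by a Turing machine that consults $f$ and finitely many members of $D$. These members are fixed in advance and do not depend on the process being predicted. When $D=D^H$, "derived" simply means computable from $f$.

## 3. An occasional edge

### 3.1 The threshold

**Proposition 1.** *Let Assumption 1 hold, and suppose $R(f,y)>1$ for every $y\in D$. Then there is a subjective order derived from $f$ with the following properties.*

*(i) For every $\eta>0$ and every finite subset of $D$, there are infinitely many $n$ such that the order makes at most $n^\eta$ errors in the first $n$ periods on each process in that subset.*

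*(ii) There is a single Banach limit under which the order earns payoff 1 on every process in $D$.*

Anything derived from a derived rule is itself derived, and a score of at most 1 implies a payoff of at most 1/2. We therefore have a dichotomy.

**Corollary 1.** *Under Assumption 1, exactly one of the following holds for each rule $f$.*

*(i) Some order derived from $f$ earns payoff 1 on all of $D$ under some Banach limit.*

*(ii) Every rule derived from $f$ scores at most 1 on some process in $D$.*

*The dichotomy also holds if "derived from $f$" is deleted from both alternatives.*

For countable $D$, the point of the result is that the new order is derived from $f$. For uncountable $D$, the existence of a successful order is already informative.

### 3.2 Why a slight edge suffices

Beating the law of the iterated logarithm is a rare event. We use this to derive a sequence of *shortlists*, each containing a small fraction of the strings of some length. Every possible sequence of strings lands on the shortlists infinitely often. At first the lists are far too large to help with prediction.

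To shrink them, we use a fixed codebook that turns a long string $x$ and a short key $z$ into a string $E(x,z)$. Call $x$ *conspicuous* if many keys send it onto the shortlist. The codebook ensures that conspicuous strings are extremely rare. There are then two cases.

- Every possible sequence of long strings is conspicuous infinitely often. The conspicuous strings then form much better shortlists.
- Some possible sequence of long strings is eventually inconspicuous. For that sequence, few keys lead onto the shortlist, yet every possible sequence of keys must do so infinitely often. These keys then form much better shortlists.

A bounded number of repetitions leaves lists so small that a weighted vote among their members rarely errs.

### 3.3 The hypotheses are needed

**Example 1.** Let $D$ consist of the computable sequences that are zero in even periods. A computable rule earns 3/4 by predicting 0 in even periods and tossing a coin otherwise. No computable rule earns more on all of $D$, since a computable process can produce the outcome it favors less in every odd period. Proposition 1 therefore fails without Assumption 1. ♦

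**Proposition 2.** *Let $D=D^H$. There is a subjective order whose rule $f$ scores at least 1 on every process in $D$, while every rule derived from $f$ scores at most 1 on some process in $D$.*

## 4. A persistent edge

Proposition 1 gives high accuracy along a thin set of dates. Accuracy at all large dates follows from a stronger hypothesis.

**Proposition 3.** *Let Assumption 1 hold. Suppose there is $\delta>0$ such that $\liminf_n S_n(f,y)/n>\delta$ for every $y\in D$. Then some subjective order computable from $f$ alone earns payoff 1 on every process in $D$, under every Banach limit.*

Here the edge is always present, so several encodings of the same data land on the shortlists simultaneously. No case distinction is needed. The threshold, however, is much higher.

**Proposition 4.** *Let $D=D^H$, and let $b:\mathbb N\to\mathbb N$ be computable with $b(n)/n\to0$. There is a rule $f$ such that*

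*(i) for each $y\in D$, $S_n(f,y)\ge b(n)$ for all sufficiently large $n$;*

*(ii) every order derived from $f$ earns at most $19/20$ on some process in $D$, under some Banach limit.*

By Proposition 3, no rule derived from this $f$ has a uniform persistent edge. Taking $b(n)=\lceil n^{2/3}\rceil$ shows that the conclusion of Proposition 1 cannot be extended to every Banach limit.

## 5. Discussion

### 5.1 Dimension

Let $\log^{(k)}$ be the $k$-fold iterated logarithm. Consider the Hausdorff measure that charges $2^{-n}\log^{(k)}n$ for a cylinder of large length $n$.

**Proposition 5.** *Under Assumption 1, if $D$ is null for this measure for some $k\geq1$, then $D$ has Hausdorff dimension zero.*

Every set of dimension below 1 satisfies the null hypothesis, as do many sets of dimension 1. Proposition 5 thus implies the zero–one law for Turing ideals and widens its gap.

Some quantitative hypothesis is needed. Shelah and Steprāns (2005) show that it is consistent with ZFC for a set of positive dimension to have a cardinality at which all sets are Lebesgue null. Its closure under recodings is then Lebesgue null and has positive dimension.

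### 5.2 Limitations

The computations we use are enormous. Moreover, Proposition 1 shows that a suitable machine exists without telling the agent which case occurs at each step. We do not treat random processes. We also leave open whether the margin $\delta$ in Proposition 3 may depend on the process.

## Appendix: Proofs

Sequences of finite sets are always computed uniformly in their index. The *density* of a set of strings of equal length is its probability under fair coin tosses. Under such tosses, $S_n(f,\cdot)$ is a martingale with increments in $[-1,1]$, so the maximal Azuma–Hoeffding inequality gives, for $c>0$,
$$\Pr\Big(\max_{n\le m}S_n\ge c\Big)\le e^{-c^2/(2m)}.\tag{2}$$

### Four lemmas

**Lemma 1.** *(i) From any $\{0,1\}$-valued rule $p$ one can compute a subjective order that, on every sequence and for every $N\ge1$, makes at most $2+2\log N$ more errors than $p$ in the first $N$ periods.*

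*(ii) From any sequence of sets $T_j\subset\{0,1\}^{N_j}$, $j\ge1$, one can compute a subjective order with the following property. Whenever $y|N_j\in T_j$, its number of errors in the first $N_j$ periods is at most*
$$2\log|T_j|+4\log(j+1)+2\log N_j+4.$$

*Proof.* (i) For a history $h$ of length $m$, let $t_h$ begin with $h$, follow the predictions of $p$ through period $2^m-1$, and equal zero thereafter. Let $u_h=h000\cdots$. At stage $m$, list all $t_h$ with $|h|=m$. If $m=2^k$, also list all $u_h$ with $|h|=k$. Skipping repetitions gives a subjective order.

In period $n$, the theory $t_{y|n}$ is unrefuted, so the chosen theory was listed by stage $n$. If it is $t_h$ with $2^{|h|}>n$, it predicts as $p$ does. Otherwise it is $t_{y|k}$ or $u_{y|k}$ with $2^k\le n$. There are at most $2+2\log N$ such theories for $n<N$, and each is discarded at its first error.

(ii) We use weighted majority (Littlestone and Warmuth 1994). Let $q_j(h)$ be the fraction of $T_j$ that extends $h$, taken to be zero if $T_j$ is empty. Set
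$$W(h)=2^{-|h|}+\sum_j\frac{q_j(h)}{j(j+1)}.$$
Then $0<W\le2$ and $W(h0)+W(h1)\le W(h)$. Since $W$ can be computed to any precision, we can compute a prediction $p(h)=a$ with $W(ha)>W(h(1-a))/2$.

Each error multiplies $W$ by at most $2/3$. If $y|N_j\in T_j$, then $W(y|N_j)\ge1/(j(j+1)|T_j|)$. Hence $p$ has made at most $2+4\log(j+1)+2\log|T_j|$ errors. Apply (i). ∎

The codebook is a random condenser of a standard kind (compare Barak et al. 2010).

**Lemma 2.** *Let $\ell\ge0$, $g,G\ge1$ and $1\le r\le m$ be integers with*
$$\binom mr2^{-gr}\le2^{-(g+G+3)}.$$
*One can compute a map $E:\{0,1\}^{\ell+G}\times\{1,\dots,m\}\to\{0,1\}^{\ell+g}$ with the following property. For every $T\subset\{0,1\}^{\ell+g}$ with $|T|\le2^\ell$, fewer than $2^\ell$ strings $x$ satisfy $E(x,z)\in T$ for at least $r$ keys $z$.*

*Proof.* Choose all values of $E$ independently and uniformly, and put $L=2^\ell$. It suffices to consider sets $T$ of size $L$. A given $x$ has at least $r$ keys leading into $T$ with probability at most $2^{-(g+G+3)}$. The probability of failure is therefore at most
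$$\binom{2^{\ell+g}}L\binom{2^{\ell+G}}L2^{-(g+G+3)L}\le(e^2/8)^L<1.$$
Exhaustive search finds a suitable map. ∎

For the next two lemmas, fix $f$ and let Assumption 1 hold. A sequence of strings $(w_j)$ with computable positive lengths is *possible* if its concatenation is in $D$. Cutting, padding, interleaving and applying computable maps to finitely many possible sequences gives possible sequences.

A pair of computable integer sequences $(\ell,g)$ is *attainable* if there are derived sets $T_j\subset\{0,1\}^{\ell_j+g_j}$, with $|T_j|\le2^{\ell_j}$, such that every possible sequence of these lengths has $w_j\in T_j$ infinitely often. Finitely many indices are irrelevant, so inequalities between such sequences are required only for large $j$.

The next lemma is the main step. It is related in spirit to Zimand's (2010) use of two sources to increase dimension.

**Lemma 3.** *Let $(\ell,g)$ be attainable, and let $\rho$ be a computable integer sequence with $1\le\rho\le g-2$ and $2^\rho\ge g+4$. Then at least one of the pairs*
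$$(\ell,\ 2^\rho-g-3)\qquad\text{and}\qquad(\rho,\ g-1-\rho)$$
*is attainable.*

*Proof.* At each large index $j$, apply Lemma 2 with $m=2^{g_j-1}$, $r=2^{\rho_j}$ and $G=r-g_j-3$. Its hypothesis holds because $\binom mr2^{-g_jr}\le2^{-r}$. Call the resulting map $E_j$, and identify keys with strings of length $g_j-1$.

Let $V_j$ be the set of $x$ for which at least $2^{\rho_j}$ keys satisfy $E_j(x,z)\in T_j$. These sets are derived, and $|V_j|<2^{\ell_j}$. If every possible sequence enters them infinitely often, the first pair is attainable.

Otherwise, fix a possible sequence $(x_j)$ with $x_j\notin V_j$ for all large $j$. The sets
$$Z_j=\{z:E_j(x_j,z)\in T_j\}$$
are derived, using one more member of $D$, and eventually $|Z_j|<2^{\rho_j}$. For any possible $(z_j)$, the sequence $(E_j(x_j,z_j))$ is possible. Hence $z_j\in Z_j$ infinitely often, and the second pair is attainable. ∎

Write $\exp_k$ for the $k$-fold iterate of $x\mapsto2^x$.

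**Lemma 4.** *Fix $k\ge1$, and let $n_0=0$, $n_1=1$ and $n_{j+1}=\exp_k(n_j)$ for $j\ge1$. Suppose the derived sets $A_j\subset\{0,1\}^{n_{j+1}}$ have density at most $2^{-3n_{j-1}-2}$ for large $j$. Suppose also that each $y\in D$ has $y|n_{j+1}\in A_j$ infinitely often. Then there are derived sets $T_j\subset\{0,1\}^{N_j}$, with $N_j\to\infty$, such that*

*(i) for every $\eta>0$, $j^2|T_j|\le2^{N_j^\eta}$ for all large $j$;*

*(ii) for every finite $F\subset D$, there are infinitely many $j$ with $y|N_j\in T_j$ for all $y\in F$.*

*Proof.* **Step 1: Removing dependence on the past.** We use alternating blocks, as in Bartoszyński's (1988) decomposition of null sets. Let $\Omega_j$ be the set of strings occupying periods $n_{j-1},\dots,n_j-1$. Let $B_j\subset\Omega_j\times\Omega_{j+1}$ contain $(v,w)$ whenever $uvw\in A_j$ for some $u$ of length $n_{j-1}$. For large $j$, its density is at most $\beta_j^2$, where $\beta_j=2^{-n_{j-1}-1}$.

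For even $j$, let $C_j$ contain those $v\in\Omega_j$ at which the section of $B_j$ has density above $\beta_j$ or the section of $B_{j-1}$ has density above $\beta_{j-1}$. By Markov's inequality, $C_j$ eventually has density at most
$$\beta_j+\beta_{j-1}\le2^{-n_{j-2}}.\tag{3}$$
If every possible sequence of even blocks enters these sets infinitely often, keep them.

Otherwise, fix possible even blocks $(v_j)$ that eventually avoid them. For odd $j\ge3$, define
$$C_j=\{w:(v_{j-1},w)\in B_{j-1}\text{ or }(w,v_{j+1})\in B_j\}.$$
These sets are derived and eventually satisfy (3). Interleaving any possible odd blocks with $(v_j)$ gives a member of $D$, whose consecutive blocks enter $B_j$ infinitely often. Thus the odd blocks enter $C_j$ infinitely often.

In either case, take $g=n_{j-2}$ and $\ell=n_j-n_{j-1}-n_{j-2}$ along the relevant parity, and renumber. We obtain an attainable pair with
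$$j\le g_j\le\ell_j\le\exp_{2k}(g_j).$$

**Step 2: Reaching $g\ge\ell$.** Apply Lemma 3 with $\rho=\lfloor g/2\rfloor-1$. Its second alternative gives a pair with $g_j\ge\ell_j\ge j/3$, and we stop. Its first alternative leaves $\ell$ unchanged and raises $g$ to at least $\phi(g)=2^{g/3}$, and we repeat.

By induction, the $(i+1)$-fold iterate of $\phi$ is at least $6\exp_i$ at large arguments. After $2k+1$ occurrences of the first alternative, we therefore again have $g_j\ge\ell_j\ge j/3$.

Replace the listed strings by their prefixes of length $2\ell_j$. Since possible strings of that length can be padded with zeros, $(\ell,\ell)$ is attainable.

**Step 3: Shrinking the lists.** Apply Lemma 3 to $(\ell,\ell)$ with $\rho=\lceil\log\ell\rceil^2$. The first alternative gives strings of length $L=2^\rho-3$ and lists of size at most $2^\ell$, where $\ell\le2^{\sqrt\rho}$. The second gives strings of length $L=\ell-1$ and lists of size at most $2^\rho$. In both cases, the lists have size at most $2^{L_j^{o(1)}}$, and $j\le3(L_j+1)$.

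**Step 4: Listing several processes at once.** Put $N_j=\lfloor\sqrt{L_j}\rfloor$. Cut the first $N_j^2$ digits of each listed string into $N_j$ pieces of length $N_j$, and let $T_j$ consist of all these pieces. Property (i) follows from Step 3.

Given a finite $F$, concatenate the strings $y|N_j$ for $y\in F$ and pad to length $L_j$, for all large $j$. This gives a possible sequence. It enters the lists of Step 3 infinitely often, which proves (ii). ∎

### The propositions

**Proof of Proposition 1.** Take $k=3$ in the definition of $n_j$. For $j\ge2$, put $\theta=1+1/j$. For each $n\in[n_j,n_{j+1}]$, compute an integer $c_{j,n}$ with
$$\theta\sqrt{2n\ln\ln n}\le c_{j,n}\le\theta\sqrt{2n\ln\ln n}+2.$$
Let $A_j(f)$ contain the strings of length $n_{j+1}$ on which $S_n\ge c_{j,n}$ for some such $n$. If $R(f,y)>1$, then $y|n_{j+1}\in A_j(f)$ infinitely often.

Apply (2) to each interval $[n_j\theta^i,n_j\theta^{i+1}]$. The density of $A_j(f)$ is at most
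$$\sum_{i\ge0}(\ln n_j+i\ln\theta)^{-\theta}
\le(\ln n_j)^{-\theta}+\frac{j}{\ln\theta}(\ln n_j)^{-1/j}
\le3j^2(\ln n_j)^{-1/j}.$$
Write $m=n_{j-1}$, which is at least $j$ for $j\ge3$. For all large $j$, uniformly in $f$, this density is at most
$$6m^2\,2^{-2^m/m}\le2^{-3m-2}.\tag{4}$$
Lemma 4 applies, and Lemma 1(ii) turns its lists into a derived order. The two properties of the lists give part (i).

For part (ii), let $H_y=\{N_j:y|N_j\in T_j\}$. The average payoff on $y$ tends to 1 along $H_y$. Every finite intersection of these sets is infinite, so a free ultrafilter contains them all. Use the Banach limit (1). ∎

**Proof of Proposition 2.** We use three standard facts (see Downey and Hirschfeldt 2010).

1. There is a Martin-Löf random sequence $a$ such that every function $\mathbb N\to\mathbb N$ computable from $a$ is bounded by a computable function. This follows from the basis theorem of Jockusch and Soare (1972).
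2. A Martin-Löf random sequence belongs to only finitely many terms of any computable sequence of finite unions of cylinders with summable probabilities (Solovay's criterion).
3. Martin-Löf random sequences obey the law of the iterated logarithm (Vovk 1987).

Andrews et al. (2016) use the same kind of sequence to study guesses that ignore the observations.

Let $p(h)=a_{|h|}$. On a computable process, the sequence of successes of $p$ is Martin-Löf random, so $p$ scores 1. Lemma 1(i) gives an order, computable from $a$, that scores at least 1.

Let $f'$ be derived from this order's rule. Some machine computes $f'$ from $a$, with running time bounded by a computable function. Stop the machine at that bound, and return 1/2 if it has not produced a valid answer. This defines a rule $f^b$ for every oracle $b\in\{0,1\}^{\mathbb N}$, with $f^a=f'$.

Draw $b$ and $y$ by independent fair tosses, and let $G_j$ be the event $y|n_{j+1}\in A_j(f^b)$. Each $G_j$ is computably determined by finitely many tosses. By (4), its probability is at most $2^{-j}$ for large $j$. Hence
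$$K(h)=\sum_{j\ge2}\Pr(G_j\mid y\text{ extends }h)$$
is finite and computable, and $K(h)=(K(h0)+K(h1))/2$.

We can therefore choose a computable $y$ with $K(y|(n+1))<K(y|n)+2^{-n}$ for all $n$. Any finite collection of the events $G_j$ depends on only finitely many digits of $y$, so
$$\sum_{j\ge2}\Pr\{b:(b,y)\in G_j\}\le K(\varnothing)+2.$$
By fact 2, $(a,y)$ lies in only finitely many $G_j$. Thus $R(f',y)\le1$. ∎

**Proof of Proposition 3.** We may take $\delta$ rational. Choose an integer $k\ge2$ with $2/k\le\delta^2$, and set
$$n_j=(2k)^j,\qquad g_j=n_{j-1},\qquad\ell_j=n_j-2n_{j-1}.$$
By (2), at most $2^{\ell_j}$ strings of length $n_j$ have surplus at least $\delta n_j$. Let $U_j$ consist of their final segments of length $\ell_j+g_j=n_j-n_{j-1}$. If $(w_j)$ is possible and has these lengths, then $0w_1w_2\cdots\in D$. Hence $w_j\in U_j$ for all large $j$.

For each $r\ge5$, apply Lemma 2 with $m=r$ and $G=(r-4)g_j$. This gives a map $E_{r,j}$ on strings of length $N_{r,j}=\ell_j+(r-4)g_j$. The set
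$$V_{r,j}=\{x:E_{r,j}(x,z)\in U_j\text{ for all }z\le r\}$$
has fewer than $2^{n_j}$ members. For fixed $r$, $z$ and $y\in D$, the sequence $(E_{r,j}(y|N_{r,j},z))_j$ is possible. As there are only $r$ keys, $y|N_{r,j}\in V_{r,j}$ for all large $j$.

Enumerate these sets so that $V_{r,j}$ has index at most $(r+j)^2$, and apply Lemma 1(ii). Fix $y$ and $r$. Given a large $n$, take the least $j$ with $N_{r,j}\ge n$. Then $n>(r-4)n_{j-2}$, so the number of errors in the first $n$ periods is at most
$$2n_j+O(j)\le\frac{8k^2n}{r-4}+O(\log n).$$
Since $r$ is arbitrary, the proportion of errors tends to zero. ∎

**Proof of Proposition 4.** For $j\ge1$, let
$$g_j=\min\Big\{2^{j-1},\ 2j+\max_{n\le2^{j+1}}b(n)\Big\},$$
so that $g_j=o(2^j)$. A *catalog* is a sequence $T$ of sets $T_j\subset\{0,1\}^{2^j}$ with $|T_j|\le2^{2^j-g_j}$. We construct a catalog with two properties.

(a) Every computable $y$ has $y|2^j\in T_j$ for all large $j$.

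(b) For every $\{0,1\}$-valued rule computable from $T$, there is a computable process on which it makes at least $m/10$ errors in the first $2m$ periods, for infinitely many $m$.

**Step 1: From the catalog to the rule.** Let $M_0$ be the fair-coin measure. Let $M_j$ draw the first $2^j$ outcomes uniformly from $T_j$ and toss fair coins thereafter, with $M_j=M_0$ if $T_j$ is empty. Put $M=\sum_{j\ge0}2^{-j-1}M_j$.

At history $h$, let $\lambda_i=-\log M(i\mid h)$ for $i=0,1$. Compute a rational $f(h)\in[0,1]$ within $2^{-|h|}$ of $\lambda_0/(\lambda_0+\lambda_1)$. Since $\lambda_0+\lambda_1\ge2$, the probability of error when $i$ occurs is at most $\lambda_i/2+2^{-|h|}$. Hence
$$S_n(f,y)\ge n+\log M(y|n)-4.$$
By (a), for computable $y$, large $j$ and $2^j\le n<2^{j+1}$, this is at least $g_j-j-5\ge b(n)$. This proves (i), and (b) gives (ii).

**Step 2: Conditions.** We use forcing with effectively closed sets of lower bounds, in the manner of Greenberg, Miller and Nies (2021). Catalogs form a computable product of finite sets. A set of catalogs is *effectively closed* if its complement is the union of a computably enumerable collection of cylinders. By compactness, computable images and projections of such sets are effectively closed, and their emptiness can be verified by a finite search.

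Inclusion between catalogs is termwise. A catalog is *$k$-small* if each of its terms has at most $k$ members.

A *condition* $(\sigma,P)$ consists of a finite initial segment $\sigma$ and a nonempty effectively closed set $P$ of catalogs that extend $\sigma$ and are $k$-small for a common $k$. Let $[\sigma,P]$ be the set of catalogs that extend $\sigma$ and contain a member of $P$. This set is nonempty and effectively closed. A *refinement* is a condition whose corresponding set is contained in it.

If $T\in[\sigma,P]$, we can refine so as to fix any longer initial segment $\tau$ of $T$. To do so, keep those $W\in P$ whose first $|\tau|$ terms are contained in $\tau$, and replace those terms by $\tau$. If $T\in P$, the bound $k$ is unchanged.

To ensure (a) for a given computable $y$, lengthen $\sigma$ along a member of $P$ until $k+1\le2^{2^{j-1}}$ for all $j>|\sigma|$. Then add $y|2^j$ to $W_j$ for all such $j$ and all $W\in P$.

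**Step 3: Defeating one machine.** Fix a condition $(\sigma,P)$ with bound $k$, and a machine $\Phi$. We try to compute a process $y$, beginning with $y_0=0$. At stage $s\ge0$, put $m=2^s$. The first $m$ outcomes are known, and we choose the next block $x\in\{0,1\}^m$.

Say that $T$ *converges* if $\Phi$, consulting $T$, returns a prediction in $\{0,1\}$ at every history shorter than $2m$. A convergent $T$ *fails* $x$ if these predictions make at least $m/10$ errors on that block, and *passes* $x$ otherwise. A block is determined by the positions of the errors, so a convergent $T$ passes at most
$$\sum_{i<m/10}\binom mi<2^{m/2}\tag{5}$$
blocks.

Consider the pairs $(\tau,c)$ in which $\tau$ is an initial segment extending $\sigma$, $c\ge1$, and $|\tau|\ge\kappa:=k+c$. Assign them computably to stages, each pair infinitely often. At stage $s$, check whether the assigned pair satisfies
$$\kappa\le2^m\qquad\text{and}\qquad c\sum_{j\le s+1}(g_j+\kappa+1)\le m/2.\tag{6}$$
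For a fixed pair, (6) holds at all large stages. If it fails, choose $x=0^m$. Otherwise run two searches in parallel.

- (A) Try to verify that no member of $[\sigma,P]$ extends $\tau$. On success, choose $x=0^m$.
- (B) Look for an $x$ such that, for every $c$-small catalog $V$, some catalog that extends $\tau$ and contains $V$ beyond $\tau$ fails $x$. On success, choose this $x$.

Each search succeeds whenever its target exists. For (B), a failure depends on a finite initial segment of the failing catalog, and by compactness finitely many such segments serve all $c$-small $V$.

*Case 1: Every stage ends.* Then $y$ is computable. Take any refinement, with bound $c$, and lengthen it along a member of its closed set to a condition $(\tau,P')$ with $|\tau|\ge\max\{|\sigma|,k+c\}$. At every large stage assigned to $(\tau,c)$, the block $x$ was supplied by (B). Applying (B) to a member of $P'$ gives a catalog in $[\tau,P']$ that fails $x$. Fixing a long enough initial segment of it forces that failure. Thus every refinement can be refined further to force a failure at an arbitrarily late stage.

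*Case 2: Some stage never ends.* Since (A) does not succeed, some $W\in P$ has its first $|\tau|$ terms contained in $\tau$. Since (B) does not succeed, each $x$ has a $c$-small catalog $V^x$ such that no catalog extending $\tau$ and containing $V^x$ beyond $\tau$ fails $x$.

Classify the blocks $x$ by recording, for each $j$ with $|\tau|<j\le s+1$, the set of prefixes of length $g_j+\kappa$ of the members of $V^x_j$. These prefixes exist because $\kappa<j\le2^{j-1}$. There are at most $2^{c(g_j+\kappa+1)}$ such sets at index $j$. By (6), there are at most $2^{m/2}$ classes, so some class $B$ has at least $2^{m/2}$ members.

Let $W^*$ begin with $\tau$ and continue with
$$W_j^*=W_j\cup\bigcup_{x\in B}V_j^x.$$
This is a catalog, and its terms have bounded size:

- For $|\tau|<j\le s+1$, its members have at most $\kappa$ distinct prefixes of length $g_j+\kappa$. Hence $|W_j^*|\le\kappa2^{2^j-g_j-\kappa}\le2^{2^j-g_j}$.
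- For $j>|\tau|$ with $j\ge s+2$, we have $|W_j^*|\le\kappa2^m\le2^{2m}\le2^{2^j-g_j}$.

No catalog that extends $\tau$ and contains $W^*$ converges, since it would pass every $x\in B$, contradicting (5).

Choose $k^*$ so that $W^*$ is $k^*$-small. Let $P^*$ consist of the $k^*$-small $V\in[\sigma,P]$ that extend $\tau$ and are contained in no convergent catalog extending $\tau$. This set is effectively closed and contains $W^*$. The refinement $(\tau,P^*)$ ensures that $\Phi$ does not compute a $\{0,1\}$-valued rule.

**Step 4: Completing the construction.** There are countably many computable processes and machines. Treat them in turn, returning infinitely often to each machine in Case 1 to force a later failure. This produces nested nonempty compact sets. Any catalog in their intersection satisfies (a) and (b). ∎

**Proof of Proposition 5.** Combine covers of $D$ whose total charges are at most $2^{-i}$, $i\geq1$, and whose cylinders are sufficiently long, with lengths tending to infinity. We obtain a set $Q$ of strings such that
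$$\sum_{h\in Q}2^{-|h|}\log^{(k)}|h|\le1$$
and every $y\in D$ has infinitely many prefixes in $Q$.

Let $f$ be the indicator of $Q$, and define $n_j$ as in Lemma 4 with $k+2$ in place of $k$. Let $A_j$ contain the strings of length $n_{j+1}$ that have a prefix in $Q$ of length at least $n_j$. Its density is at most $1/\log^{(k)}n_j=1/\exp_2(n_{j-1})$, so Lemma 4 applies.

Every tail of the resulting lists covers $D$. For every $s>0$, property (i) of the lemma gives $\sum_j|T_j|2^{-sN_j}<\infty$. Hence $D$ has dimension zero. ∎
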